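# Training and Certifying Robust RBF Networks to Global Optimality in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow Classification-by-Components (CBC) networks are RBF classifiers whose weights are probabilities, which makes them interpretable. However, their training can end in poor local minima, and their certificates lie far below the robustness observed under attack. We show that both problems can be solved in polynomial time for every fixed accuracy $\epsilon$. For Euclidean attacks, we compute the worst-case probability gap to within $\epsilon$ in time $2^{O(\epsilon^{-2/3})}$ times a fixed polynomial. The exponent does not depend on the dimension, the number of components, the temperatures, or the attack radius. Within the same bound, we train a network whose worst-case margin loss is within $\epsilon$ of the best CBC of any size. For $\ell_\infty$ attacks, both results hold with $2^{O(\epsilon^{-1}\log(2/\epsilon))}$. Under Gap-ETH, the certification exponent $2/3$ is optimal for our class of detection functions, and the exponent $1$ is optimal already for Gaussian networks.

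## 1 Motivation and Context

There are two ways to assess the robustness of a classifier: (1) attacks, which bound it from above, and (2) certificates, which bound it from below. For Euclidean nearest prototype classifiers, the two can be made to agree, because the optimal attack is computable in polynomial time (Wang et al. 2019; Voráček and Hein 2022).

The CBC of Saralajew et al. (2025) replaces class-specific prototypes by shared components. Each class collects evidence from the presence or absence of these components. The authors identify the model as an RBF network and derive a certificate from the triangle inequality. They also report two limitations:

1. The certificate is loose. On MNIST at radius 1, their CBC has an empirical robust accuracy of 68.1% and a certified one of 0.2%. Training on the certificate gives 62.8% and 15.2%.
2. Training is unreliable. Components collapse onto each other, and temperatures shrink until learning stops.

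Both limitations come from nonconvex problems in high dimension, and robust training nests one inside the other. Can one nevertheless find the most robust network and establish its true robustness?

We answer this question up to an arbitrarily small additive error:

1. We give a deterministic algorithm that finds a near-optimal attack, and hence a near-optimal certificate, for any RBF network with normalized weights.
2. We give a globally near-optimal algorithm for adversarial training with trainable components, temperatures, and reasoning probabilities.
3. We show that the trained network generalizes on every distribution, and that it can be reduced to a number of components that is independent of the dimension.
4. We prove conditional lower bounds. For certification, they match the exponents of our algorithms.

Section 2 reviews earlier methods, and Section 3 states the results. Sections 4 and 5 discuss their scope. The appendices contain the proofs.

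## 2 Review of Certification and Training Methods

**Certificates for smooth classifiers.** Hein and Andriushchenko (2017) certify kernel classifiers through local Lipschitz bounds. Like the CBC certificate, these bounds have no guarantee of tightness. Dvijotham et al. (2018, Theorem 4) optimize a quadratic Taylor model of a one-hidden-layer network over a Euclidean ball. Their error is cubic in the attack radius and is fixed once the radius is given. We also use quadratic models, but reach any accuracy at any radius.

**Global optimization of RBF sums.** The closest algorithms find the mode of a kernel density estimate (Shenmaier 2019; Lee et al. 2021; Luo, Musco, and Widdershoven 2023). This is the case of positive weights, one temperature, and no constraint. Their guarantees are multiplicative. For additive error $\epsilon$ and the Gaussian kernel, the method of Lee et al. has a running-time factor $2^{\tilde O(\epsilon^{-2})}$. The same exponent 2 appears in the covering algorithms of Brandão and Harrow (2015) for operator norms. We lower it to $2/3$ and allow signed weights, individual temperatures, and a ball constraint.

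**Training with guarantees.** A network of unbounded width is a convex model, but adding its best next unit is a nonconvex problem (Bengio et al. 2006; Bach 2017). Robust training adds a second nonconvex player. Efficient robust learners are known for halfspaces (Diakonikolas, Kane, and Manurangsi 2020) and under assumptions on the input distribution (Lange, Marcussen, and Vasilyan 2026). For kernel machines, Yadav et al. (2026) describe adversarial training as an open problem and work with a linearized attack. We are not aware of a published global guarantee for RBF networks with trainable centers.

## 3 Globally Optimal Classification-by-Components Networks

**Review of the model.** A CBC with $C$ classes has components $w_1,\dots,w_K\in\mathbb R^n$, where $n\ge2$, and temperatures $\sigma_k>0$. Its detection and output probabilities are

$$d_k(x)=\varphi\Big(\frac{\|x-w_k\|}{\sigma_k}\Big),\qquad p_c(x)=\sum_k\big(\pi^+_{c,k}\,d_k(x)+\pi^-_{c,k}\,(1-d_k(x))\big).$$

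For each class $c$, the $2K$ numbers $\pi^\pm_{c,k}$ form a probability vector. They express positive and negative reasoning. The norm is Euclidean, and we measure temperatures as lengths.

We call $\varphi:[0,\infty)\to[0,1]$ *admissible* if, for some constant $L$,

- $\varphi$ is $L$-Lipschitz and $\varphi(r)\le L/r$;
- $\varphi''$ exists and is locally Lipschitz on $(0,\infty)$, and $|r^j\varphi^{(j)}(r)|\le L$ almost everywhere for $j=1,2,3$.

The two functions used by Saralajew et al., $e^{-r}$ and the Gaussian $e^{-r^2}$, are admissible. They are also *positive definite*: $\varphi(\|x-w\|)$ is a positive semidefinite kernel in every dimension. The triweight function $(1-r^2)_+^3$ is admissible as well.

A *threat set* $B$ is a closed Euclidean ball or a compact axis-parallel box. Boxes include $\ell_\infty$ balls and their intersections with $[0,1]^n$. The worst-case probability gap for the label $y$ is

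$$\operatorname{gap}(p;B,y)=\min_{z\in B}\Big(p_y(z)-\max_{c\ne y}p_c(z)\Big).$$

For $0<\epsilon\le1$, we write

$$T(\epsilon)=2^{O(\epsilon^{-2/3})}\ \text{ for balls},\qquad T(\epsilon)=2^{O(\epsilon^{-1}\log(2/\epsilon))}\ \text{ for boxes}.$$

The function $\varphi$ is fixed, and implicit constants in the upper bounds depend only on $L$. Running times count real arithmetic operations, including elementary functions and evaluations of $\varphi,\varphi',\varphi''$. All polynomials have absolute degree.

**Certification.** An *RBF sum* is a function $f=\sum_{k=1}^K a_kd_k$. Its *mass* is $\sum_k|a_k|$.

**Theorem 1.** *Let $\varphi$ be admissible. Given an RBF sum $f$ of mass at most 1 and a threat set $B$, a deterministic algorithm finds $z\in B$ with $f(z)\le\min_Bf+\epsilon$ in time*

$$T(\epsilon)\cdot\operatorname{poly}\big(n,K,\log(2+\operatorname{diam}B/\sigma_{\min})\big).$$

Each difference $p_y-p_c$ is a constant plus an RBF sum of mass at most 2. Hence $C-1$ calls determine the worst-case gap to within $\epsilon$. Every sample with gap above $\epsilon$ is certified, and every sample with gap below $-\epsilon$ is attacked successfully.

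The exponent $2/3$ arises as follows. A list of $2^{O(1/t^2)}$ guesses, times a polynomial, predicts the distances from the optimal attack to the components with average relative error $t$. A quadratic model around the right guess has error $O(t^3)$. However, it is nonconvex and valid only near the guess. We therefore do not minimize it. We also guess the Lagrange multiplier, which makes approximate stationarity a convex condition, and show that this condition determines the value up to $O(t^3)$.

**Training.** Fix $R\ge3$, a closed temperature interval $I\subseteq[1/R,R]$, and a margin $\gamma\in(0,1]$. Let $\mathcal F$ be the class of all CBCs with temperatures in $I$. The number and the positions of their components are unrestricted.

The data are labeled threat sets $(B_i,y_i)$, $i=1,\dots,N$, contained in $\{\|z\|\le R\}$. The robust margin loss of sample $i$ is $(\gamma-\operatorname{gap}(p;B_i,y_i))_+$. Let $\mathcal L_M(p)$ be the average of the $M$ largest losses. Thus $\mathcal L_N$ is the mean loss and $\mathcal L_1$ the maximum.

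**Theorem 2.** *Let $\varphi$ be admissible and positive definite, and let $1\le M\le N$. A deterministic algorithm finds $p\in\mathcal F$ with*

$$\mathcal L_M(p)\le\inf_{p^*\in\mathcal F}\mathcal L_M(p^*)+\epsilon$$

*in time $T(\epsilon)\cdot\operatorname{poly}(n,N,C,\log R)$.*

The loss on both sides refers to the optimal attack. Choosing single points as threat sets gives globally near-optimal training with the ordinary margin loss.

**Small networks that generalize.** A network is only interpretable if it has few components. This can be achieved together with a guarantee on unseen data.

**Theorem 3.** *In the setting of Theorem 2, let samples $(B,y)$ be drawn from an arbitrary distribution. There are learning algorithms with the following guarantees, each with probability at least $0.9$.*

*(a) From $\operatorname{poly}(n,C,1/\epsilon,\log R)$ samples and in time $T(\epsilon)\operatorname{poly}(n,C,\log R)$, one obtains a CBC whose expected robust margin loss is within $\epsilon$ of the infimum over $\mathcal F$. It has $O(\epsilon^{-2}\log(C\epsilon^{-1}\log R))$ components per class.*

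*(b) Suppose that some member of $\mathcal F$ has worst-case gap at least $\gamma$ almost surely, and let $\beta>0$. In time $T(\gamma)\operatorname{poly}(n,C,1/\beta,\log R)$, one obtains a CBC with certified robust accuracy at least $1-\beta$. Each certificate takes time $T(\gamma)\operatorname{poly}(n,C,\log R)$.*

**The necessary running time.** The Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016; Manurangsi and Raghavendra 2017) states the following. For some $\delta>0$, no algorithm with running time $2^{o(m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses. We assume it in the machine model under consideration.

**Theorem 4.** *Under Gap-ETH, none of the following problems can be solved in time $2^{o(\epsilon^{-\theta})}$ times a polynomial in the input size, even for two classes and one fixed temperature. Here, certification means distinguishing $\operatorname{gap}\ge\epsilon$ from $\operatorname{gap}\le-\epsilon$.*

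| | Problem | Detection function | Threat set | $\theta$ |
|---|---|---|---|---|
| (a) | certification | triweight | Euclidean ball | $2/3$ |
| (b) | certification | Gaussian | $\ell_\infty$ ball | $1$ |
| (c) | certification | Gaussian | Euclidean ball | $1/2$ |
| (d) | training as in Theorem 2 | Gaussian | single points | $1/2$ |

**Final remarks.** By (a), Theorem 1 is optimal for balls over the admissible class. By (b), it is optimal for boxes up to the logarithm in the exponent. In particular, under Gap-ETH, certifying a Gaussian network is strictly easier against Euclidean attacks than against $\ell_\infty$ attacks.

## 4 Discussion and Limitations

Our results concern worst-case complexity. The constants are large, and we report no experiments. The error is additive, so samples with a very small worst-case gap remain expensive, as Theorem 4 shows they must.

Two exponents remain open. For Gaussian networks and Euclidean balls, we only locate the optimal exponent between $1/2$ and $2/3$. For training, our lower bound is $1/2$ in both threat models.

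We treat one reasoning vector per class. Tangent distances, maxima over several reasoning vectors or patches, and feature extractors are not covered. The training algorithm also chooses the number of components itself, within the bound of Theorem 3.

## 5 Conclusion and Outlook

The normalization that makes a CBC interpretable also makes its probability gap a measure of computational cost. For a fixed gap, the network can be trained against the optimal attack and certified in polynomial time, in any dimension. Future work should settle the Gaussian exponent and extend the method to tangent distances, which give the most accurate shallow CBCs in the experiments of Saralajew et al.

## A Derivation of the Certification Algorithm

We first reduce the problem to sums of ridge functions on a sphere. We then solve this problem separately for balls and boxes. Admissibility implies

$$|\varphi(r)-\varphi(r')|\le L\min\{|r-r'|,\ |\ln(r/r')|\}.\tag{1}$$

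All convex programs below are polynomially bounded and are only needed to inverse polynomial accuracy. The ellipsoid method therefore solves them in polynomial time.

### A.1 Removing the temperatures

Measuring from the nearest component is an idea from terminal embeddings (Mahabadi et al. 2018; Narayanan and Nelson 2019).

A *piece* is a subset of $B$ that is either a single point, with radius $r=0$, or of the form $\{o+rv:v\in Y\}$ with $r>0$. If $B$ is a ball, $Y$ is the unit sphere of a hyperplane through the origin. If $B$ is a box, then $o\in B$ and $Y$ consists of the unit vectors in $(B-o)/r$.

**Lemma 5.** *Let $0<\eta\le1/4$. Without using the coefficients $a_k$, one can list $O\big(K\eta^{-2}\log(2+\operatorname{diam}B/(\eta\sigma_{\min}))\big)$ pieces with the following property. For each $z\in B$, some piece, of radius $r$, contains a point $z'$ such that*

$$|d_k(z)-d_k(z')|\le4L\eta\quad\text{and}\quad\|z'-w_k\|\ge r/2\qquad\text{for all }k.\tag{2}$$

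*Proof.* Let $x_k$ be the point of $B$ nearest to $w_k$, and list it. Let $D$ range over the numbers $\eta\sigma_{\min}(1+\eta)^j\le\operatorname{diam}B$ with integers $j\ge0$. For a box, list the pieces with $o=x_k$ and $r=D$.

For a ball with center $x_0$, choose a unit vector $\nu_k$ with $x_0-x_k=\|x_0-x_k\|\nu_k$. For each multiple $\vartheta\in[0,\pi]$ of $\eta$, consider

$$\{x_k+D\cos\vartheta\,\nu_k+D\sin\vartheta\,v:\ v\perp\nu_k,\ \|v\|=1\}.$$

The distance to $x_0$ is constant on this set and nondecreasing in $\vartheta$. List the sets that lie in $B$.

Now fix $z\in B$, and let $w_j$ be a nearest component. Projection onto $B$ is nonexpansive, so

$$D^*:=\|z-x_j\|\le\|z-w_j\|\le\|z-w_k\|\qquad\text{for all }k.$$

If $D^*<\eta\sigma_{\min}$, take $z'=x_j$ and use the first bound in (1). Otherwise, move $z$ toward $x_j$ until its distance is the largest grid value $D\le D^*$. For a ball, also round its angle to $\nu_j$ down. Both moves stay in $B$ and have length at most $\eta D^*$.

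The resulting point $z'$ lies on a listed piece with $r\le D^*$. Every distance to a component changes by a factor in $[1-2\eta,1+2\eta]$. This gives (2), using the second bound in (1). ∎

On a piece with $r>0$, put $\beta_k^2=\|o-w_k\|^2+r^2$ and $u_k=2r(o-w_k)/\beta_k^2$. Then $\|u_k\|\le1$ and, for every unit vector $v$,

$$\|o+rv-w_k\|^2=\beta_k^2\,(1+\langle u_k,v\rangle).$$

If $z'=o+rv'$ satisfies (2), then $\|o-w_k\|\le3\|z'-w_k\|$. Hence $\beta_k^2\le13\|z'-w_k\|^2$, that is, $1+\langle u_k,v'\rangle\ge1/13$.

Fix a $C^3$ piecewise polynomial $\chi:[-1,1]\to[0,1]$ that equals 0 for $1+s\le1/26$ and 1 for $1+s\ge1/13$. Define

$$\zeta_k(s)=\chi(s)\,\varphi\big(\beta_k\sqrt{1+s}/\sigma_k\big),\qquad\text{so that}\qquad d_k(z')=\zeta_k(\langle u_k,v'\rangle).\tag{3}$$

The first three derivatives of $\tau\mapsto\varphi(e^\tau)$ are bounded by $5L$. Substituting $\tau=\ln(\beta_k/\sigma_k)+\frac12\ln(1+s)$ shows that the first three derivatives of $\zeta_k$ are $O(1)$, whatever the ratio $\beta_k/\sigma_k$ is.

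### A.2 A short list of guesses

A *ridge sum* is a function $F(v)=\sum_k\mu_k\psi_k(\langle u_k,v\rangle)$ on the unit ball. Here $\mu$ is a probability vector and $\|u_k\|\le1$. On $[-1,1]$, we require that $|\psi_k'|,|\psi_k''|\le1$ and that $\psi_k''$ is 1-Lipschitz. We write

$$(Uv)_k=\langle u_k,v\rangle,\qquad|e|_q=\Big(\sum_k\mu_k|e_k|^q\Big)^{1/q}.$$

Throughout, $0<t\le1/8$. The next lemma is a constructive case of the dual Sudakov inequality. It combines random projection and rounding, as in Alon and Klartag (2017).

**Lemma 6.** *One can construct, in time $2^{O(1/t^2)}\operatorname{poly}(n)$, a list of vectors such that every unit vector $v$ has a listed $\hat v$ with $|U(v-\hat v)|_4\le t$.*

*Proof.* Let $S$ be an $\ell\times n$ matrix of 8-wise independent uniform signs, with rows $S_i$. A sample space of size $\operatorname{poly}(\ell n)$ can be constructed in polynomial time (Alon, Babai, and Itai 1986). List $S^{\mathrm T}b/\ell$ for all $S$ in this space and all $b\in\mathbb Z^\ell$ with $\|b\|_1\le6\ell$. There are at most $2^{8\ell}$ such $b$.

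Given $v$, draw $S$. Obtain $b$ by rounding the entries of $Sv$ to adjacent integers, independently and without bias, and put $e=b-Sv$. For $\hat v=S^{\mathrm T}b/\ell$ and $\|u\|\le1$,

$$\langle u,\hat v-v\rangle=\frac1\ell\sum_i\big(\langle S_i,u\rangle\langle S_i,v\rangle-\langle u,v\rangle\big)+\frac1\ell\sum_ie_i\langle S_i,u\rangle.$$

The fourth moment of the first term is the same as for fully independent signs. Its summands are centered and have bounded fourth moments by Khintchine's inequality, so this moment is $O(\ell^{-2})$. Given $S$, the fourth moment of the second term is at most $3\ell^{-4}(\sum_i\langle S_i,u\rangle^2)^2$. This has expectation at most $9\ell^{-2}$.

Thus $\mathbb E|U(\hat v-v)|_4^4=O(\ell^{-2})$. Also $\mathbb E\|b\|_1\le2\ell$. By Markov's inequality, some outcome is within a factor 3 of both bounds. Take $\ell$ to be a large multiple of $t^{-2}$. ∎

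### A.3 Third-order accuracy on the sphere

**Lemma 7.** *For a ridge sum $F$, one can find a unit vector $v$ with $F(v)\le\min_{\|v'\|=1}F(v')+O(t^3)$ in time $2^{O(1/t^2)}\operatorname{poly}(n,K)$.*

*Proof.* Let $v^*$ be a minimizer. The proof has three steps:

1. We guess a quadratic model and a Lagrange multiplier.
2. We give two convex conditions that make any unit vector nearly optimal.
3. We find a unit vector that satisfies them.

The algorithm tries all guesses and returns the best unit vector found, so we only analyze a correct guess.

**The guess.** Take $\hat v$ from Lemma 6 for $v^*$, and let $s$ be $U\hat v$ with entries clipped to $[-1,1]$. Put $\delta(v)=Uv-s$. Clipping does not increase the error, so $|\delta(v^*)|_4\le t$. Define

$$Q(v)=\sum_k\mu_k\Big(\psi_k(s_k)+\psi_k'(s_k)\delta_k(v)+\tfrac12\psi_k''(s_k)\delta_k(v)^2\Big).$$

Let $A=\sum_k\mu_ku_ku_k^{\mathrm T}+t^2\,\mathrm{Id}$. We use the mutually dual norms

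$$\|h\|_A^2=|Uh|_2^2+t^2\|h\|^2,\qquad\|g\|_*^2=g^{\mathrm T}A^{-1}g.$$

We have $\|g\|_*\le\|g\|/t$. Cauchy–Schwarz gives $\|\sum_k\mu_ke_ku_k\|_*\le|e|_2$. On the unit ball, Taylor's theorem therefore yields

$$|F(v)-Q(v)|\le\tfrac16|\delta(v)|_4^3,\qquad\|\nabla F(v)-\nabla Q(v)\|_*\le\tfrac12|\delta(v)|_4^2.\tag{4}$$

At the minimizer, $\nabla F(v^*)=\lambda^*v^*$ with $|\lambda^*|\le1$. Guess $\lambda$ with $|\lambda-\lambda^*|\le t^3/2$. The map $G(v)=\nabla Q(v)-\lambda v$ is affine, and (4) gives $\|G(v^*)\|_*\le t^2$.

**Two sufficient conditions.** Suppose that a unit vector $v$ satisfies

$$|\delta(v)|_4\le8t,\qquad\|G(v)\|_*\le20t^2.\tag{5}$$

Then $\|v-v^*\|_A\le9t+2t$. The trapezoidal rule is exact for the gradient of a quadratic, and $\langle v+v^*,v-v^*\rangle=0$. Hence

$$Q(v)-Q(v^*)=\tfrac12\langle G(v)+G(v^*),\,v-v^*\rangle\le\tfrac12\cdot21t^2\cdot11t.$$

Together with (4), this gives $F(v)\le F(v^*)+O(t^3)$. No convexity of $Q$ was used.

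**Reaching the sphere.** We round a semidefinite relaxation with random signs, in the manner of Nemirovski, Roos, and Terlaky (1999). Let $G_0$ be the linear part of $G$. Over pairs $(\bar v,\Sigma)$ with $\Sigma\succeq0$ and $\|\bar v\|^2+\operatorname{tr}\Sigma=1$, minimize

$$\Psi=\sum_k\mu_k\big(\delta_k(\bar v)^2+u_k^{\mathrm T}\Sigma u_k\big)^2+\Big(\|G(\bar v)\|_*^2+\operatorname{tr}(G_0^{\mathrm T}A^{-1}G_0\Sigma)\Big).$$

Both bracketed expressions are linear in the moment matrix

$$X=\begin{pmatrix}1&\bar v^{\mathrm T}\\ \bar v&\Sigma+\bar v\bar v^{\mathrm T}\end{pmatrix}.$$

So this is a convex program over $\{X\succeq0: X_{00}=1,\ \operatorname{tr}X=2\}$. The pair $(v^*,0)$ has value at most $2t^4$. We can therefore compute a feasible pair with $\Psi\le3t^4$. In particular, $|\delta(\bar v)|_4\le2t$ and $\|G(\bar v)\|_*\le2t^2$. If $\Sigma=0$, take $v=\bar v$.

Otherwise, write $\Sigma=VV^{\mathrm T}$ and let $h=V\xi$, with 4-wise independent uniform signs $\xi$. Then

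$$\mathbb E\|h\|^2=\operatorname{tr}\Sigma,\qquad\mathbb E\|h\|^4\le3(\operatorname{tr}\Sigma)^2,\qquad\mathbb E\big(|Uh|_4^4+\|G_0h\|_*^2\big)\le3\Psi\le9t^4.$$

By the Paley–Zygmund inequality, $\|h\|^2\ge\operatorname{tr}\Sigma/4$ with probability at least $3/16$. By Markov's inequality, $|Uh|_4^4+\|G_0h\|_*^2>81t^4$ with probability at most $1/9$. Searching the sample space thus gives $h$ with

$$\|h\|^2\ge\operatorname{tr}\Sigma/4,\qquad|Uh|_4\le3t,\qquad\|G_0h\|_*\le9t^2.$$

Choose its sign so that $\langle\bar v,h\rangle\ge0$. Then $\|\bar v\|\le1\le\|\bar v+2h\|$. Hence $v=\bar v+\tau h$ is a unit vector for some $\tau\in[0,2]$, and it satisfies (5). ∎

### A.4 Second-order accuracy in a box

**Lemma 8.** *Let $F$ be a ridge sum, and let $Z$ be a box containing $0$. In time $2^{O(t^{-2}\log(1/t))}\operatorname{poly}(n,K)$, one can list points of $Z$ with the following property. For every unit vector $v^*\in Z$, some listed $v\neq0$ satisfies $\|v\|=1\pm O(t^2)$ and $F(v/\|v\|)\le F(v^*)+O(t^2)$.*

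*Proof.* We may assume $Z\subseteq[-1,1]^n$.

**Reduction to few linear forms.** The matrix $\sum_k\mu_ku_ku_k^{\mathrm T}$ has trace at most 1. Its eigenvectors with eigenvalue above $t^2$ span a space $E$ of dimension at most $t^{-2}$. For $h\perp E$, we have $|Uh|_2=O(t)\|h\|$. A diagonalization to accuracy $t^2$ suffices for this.

Guess a point $\hat v$ of the unit ball of $E$ within distance $t$ of the projection of $v^*$ onto $E$. Let $\Pi$ be the orthogonal projection onto $E+\mathbb R\nabla F(\hat v)$. Its rank is $\ell\le2t^{-2}$.

Suppose that a unit vector $v$ has $\|\Pi(v-v^*)\|=O(t^2)$. Then $|U(v-\hat v)|_2$ and $|U(v^*-\hat v)|_2$ are $O(t)$. Linearizing at $\hat v$ gives

$$F(v)-F(v^*)\le\langle\nabla F(\hat v),v-v^*\rangle+O(t^2)=O(t^2).$$

It therefore suffices to list some $v\in Z$ for which $\Gamma(v)=(\Pi v,\|v\|^2)$ is within $O(t^2)$ of $\Gamma(v^*)$. The map $\Gamma$ is additive over disjoint sets of coordinates. Call coordinate $i$ *heavy* if the $i$-th column of $\Pi$ has norm above $t^4$, and *light* otherwise. We build a list for each group and output all sums.

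**Heavy coordinates.** There are at most $\ell t^{-8}\le2t^{-10}$ of them. Process them one at a time, starting from the zero vector. Extend each stored vector by every multiple of $t^{13}$ in the next interval of $Z$, and discard vectors of norm above 2. Cover the range of $\Gamma$ by a grid with cells of diameter $t^{13}$, and keep one vector per cell. Each list has $t^{-O(\ell)}$ members.

Rounding a coordinate of $v^*$ toward zero changes $\Gamma$ by at most $3t^{13}$. Replacing a vector within its cell costs another $t^{13}$. By induction, the final list matches the heavy part of $v^*$ to within $8t^3\le t^2$.

**Light coordinates.** Let $v_L^*$ be the light part of $v^*$, and guess $\Pi v_L^*$ to within $t^2$. On each interval of $Z$, bound $s^2$ from above by its chord. Let $\Lambda$ be the sum of these chords over the light coordinates. Minimizing the norm and maximizing $\Lambda$, subject to the guess, gives $v^-,v^+\in Z$ supported on the light coordinates with

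$$\|\Pi(v^\pm-v_L^*)\|=O(t^2),\qquad\|v^-\|^2\le\|v_L^*\|^2+t^2,\qquad\Lambda(v^+)\ge\|v_L^*\|^2-t^2.$$

While more than $\ell$ light coordinates of $v^+$ are interior to their intervals, some nonzero vector in $\ker\Pi$ is supported on them. Move along it, without decreasing $\Lambda$, until one more coordinate reaches an endpoint. Finally, move each remaining interior light coordinate to its endpoint of larger absolute value.

The last step changes $\Pi v^+$ by at most $2\ell t^4\le4t^2$ and does not decrease $\Lambda$. Afterward, $\|v^+\|^2=\Lambda(v^+)$. By continuity, some point of the segment $[v^-,v^+]$ has squared norm within $t^2$ of $\|v_L^*\|^2$. We list $\operatorname{poly}(n/t)$ equally spaced points of this segment. ∎

### A.5 Proof of Theorem 1

Scale $f$ to mass 1, and apply Lemma 5 with $\eta$ a small multiple of $\epsilon$. On each piece with $r>0$, set

$$\mu_k=|a_k|,\qquad\psi_k=\operatorname{sign}(a_k)\,\zeta_k+1-\chi.$$

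The resulting $F$ is a constant multiple of a ridge sum. For a unit vector $v$ and $s=\langle u_k,v\rangle$,

$$\psi_k(s)-\operatorname{sign}(a_k)d_k(o+rv)=(1-\chi(s))\big(1-\operatorname{sign}(a_k)d_k(o+rv)\big)\ge0.$$

So $F(v)\ge f(o+rv)$, with equality at points satisfying (2). Apply Lemma 5 to a minimizer of $f$. Either a listed single point has value at most $\min_Bf+4L\eta$, or some piece has $\min_YF\le\min_Bf+4L\eta$.

For a ball, apply Lemma 7 inside the hyperplane of each piece, with $t$ a small multiple of $\epsilon^{1/3}$.

For a box, apply Lemma 8 to $Z=(B-o)/r$, with $t$ a small multiple of $\epsilon^{1/2}$. Let $v$ be the point it provides and $\tilde v=v/\|v\|$. If $1+\langle u_k,\tilde v\rangle\le1/26$, then $\psi_k=1$ bounds the signed detection probability at any point. Otherwise, $\|o+r\tilde v-w_k\|\ge r/6$, and (1) gives $|d_k(o+rv)-d_k(o+r\tilde v)|=O(t^2)$. Hence $f(o+rv)\le F(\tilde v)+O(t^2)$.

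In both cases all candidates lie in $B$. We return the one with the smallest value of $f$. ∎

## B Derivation of the Training Algorithm

Training is a game in which both players choose measures. To keep the exponent of Theorem 1, we may only call it with accuracy proportional to $\epsilon$. Its errors must therefore not accumulate over iterations, classes, or temperatures. We achieve this by treating the weights and the positions of the measures in separate loops. Throughout, $\eta$ is a small multiple of $\epsilon$.

### B.1 The game

Choose $O(\eta^{-1}\log R)$ temperatures in $I$ that are $\eta$-dense on the logarithmic scale. Restrict the components to the ball $W$ of radius $R+R/\eta$ about the origin. A component outside the interior of $W$ has detection probability at most $L\eta$ on $\{\|z\|\le R\}$, so it can be moved to the boundary of $W$. By (1), these restrictions change any network by at most $2L\eta$ on that ball.

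The learner has *slots* $a=(c_a,\sigma_a,s_a)$, consisting of a class, a grid temperature, and a sign. Put $e_a(w,z)=\varphi(\|w-z\|/\sigma_a)$ if $s_a=+1$, and one minus this value otherwise. The restricted networks are exactly those of the form

$$p_c(z)=\sum_{a:\,c_a=c}\pi_a\int e_a(w,z)\,dP_a(w).$$

Here $\pi$ is a probability vector on the slots of each class, and each $P_a$ is a finitely supported probability measure on $W$.

The attacker has slots $b=(i,c)$ with $c\ne y_i$. It chooses finitely supported probability measures $Q_b$ on $B_i$ and weights in

$$\Omega=\Big\{\omega\ge0:\ \|\omega\|_1\le1,\ \sum_c\omega_{i,c}\le1/M\text{ for all }i\Big\}.$$

With $S_{ab}=\mathbf 1[c_a=c]-\mathbf 1[c_a=y_i]$, the payoff is

$$\mathcal V=\sum_b\omega_b\int(\gamma+p_c-p_{y_i})\,dQ_b=\gamma\|\omega\|_1+\sum_{a,b}\pi_a\omega_bS_{ab}\iint e_a\,dP_a\,dQ_b.$$

For all feasible weights, the numbers $m_{ab}=\pi_a\omega_b|S_{ab}|$ satisfy

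$$\sum_{a,b}m_{ab}\le2.\tag{6}$$

Define the best responses of single slots by

$$H_b(p)=\max_{z\in B_i}\big(\gamma+p_c(z)-p_{y_i}(z)\big),\qquad E_a(\omega,Q)=\min_{w\in W}\sum_b\omega_bS_{ab}\int e_a(w,z)\,dQ_b(z).$$

Then

$$\max_Q\mathcal V=\langle\omega,H\rangle,\qquad\min_P\mathcal V=\gamma\|\omega\|_1+\langle\pi,E\rangle,\qquad\mathcal L_M(p)=\max_{\omega\in\Omega}\langle\omega,H(p)\rangle.$$

### B.2 Optimal positions for fixed weights

**Lemma 9.** *Given $\pi$ and $\omega$, one can compute $P$ and $Q$, with $O(\eta^{-3})$ support points per slot, such that*

$$\langle\omega,H(p)\rangle\le\gamma\|\omega\|_1+\langle\pi,E(\omega,Q)\rangle+34\eta.$$

*This takes polynomial time and polynomially many calls to Theorem 1 with accuracy $\eta$.*

*Proof.* We use the extragradient method (Korpelevich 1976; Nemirovski 2004) with Frank–Wolfe projections. He and Harchaoui (2015) also combine these two methods.

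**Embedding.** Positive definiteness gives feature maps $\Phi_a$ of norm at most 1 with $\langle\Phi_a(w),\Phi_a(z)\rangle=\varphi(\|w-z\|/\sigma_a)$. In the direct sum over all pairs $(a,b)$, set

$$\theta(P)=\Big(\sqrt{m_{ab}}\int\Phi_a\,dP_a\Big)_{a,b},\qquad\nu(Q)=\Big(s_aS_{ab}\sqrt{m_{ab}}\int\Phi_a\,dQ_b\Big)_{a,b}.$$

Then $\mathcal V=\text{const}+\langle\theta,\nu\rangle$. The pairs $(\theta(P),\nu(Q))$ form a convex set $\mathcal X$. By (6), its members have norm at most 2. The map $J(\theta,\nu)=(\nu,-\theta)$ is an isometry. All inner products are computed from kernel values.

**Linear minimization.** Let $g=x_1-x_2+Jx_3$ with $x_1,x_2,x_3\in\mathcal X$. Minimizing $\langle g,\cdot\rangle$ over $\mathcal X$ splits into one problem per slot, each solved by a point mass. For slot $a$, we minimize an RBF sum on $W$ of mass at most $3\sum_bm_{ab}$. For slot $b$, we minimize one on $B_i$ of mass at most $3\sum_am_{ab}$. By (6) and Theorem 1, the total error is at most $12\eta$.

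**Projection.** To project $\xi=x_2-Jx_3$, start from $x_1=x_2$. Let $x'$ be the approximate minimizer for $g=x_1-\xi$. If $\langle g,x_1-x'\rangle>\eta$, replace $x_1$ by $x_1+\frac\eta{16}(x'-x_1)$ and repeat.

Each step lowers $\|g\|^2$ by at least $\eta^2/16$, and initially $\|g\|^2\le4$. After $O(\eta^{-2})$ steps we stop at a point $\operatorname{pr}(\xi)\in\mathcal X$ with

$$\langle\xi-\operatorname{pr}(\xi),\ x-\operatorname{pr}(\xi)\rangle\le13\eta\qquad\text{for all }x\in\mathcal X.\tag{7}$$

**Iteration.** Given $u\in\mathcal X$, put $v=\operatorname{pr}(u-Ju)$ and $u^+=\operatorname{pr}(u-Jv)$. For every $x\in\mathcal X$, (7) and the isometry give

$$\begin{aligned}
\langle Jv,u^+-x\rangle&\le13\eta+\tfrac12\big(\|u-x\|^2-\|u^+-x\|^2-\|u-u^+\|^2\big),\\
\langle Ju,v-u^+\rangle&\le13\eta+\tfrac12\big(\|u-u^+\|^2-\|u-v\|^2-\|v-u^+\|^2\big),\\
\langle Jv-Ju,v-u^+\rangle&\le\tfrac12\big(\|u-v\|^2+\|v-u^+\|^2\big).
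\end{aligned}$$

Their sum is

$$\langle Jv,v-x\rangle\le26\eta+\tfrac12\big(\|u-x\|^2-\|u^+-x\|^2\big).$$

Start from point masses and run $\lceil1/\eta\rceil$ iterations. Let $(\bar\theta,\bar\nu)$ be the average of the points $v$. For $x=(\theta,\nu)$, the left sides average to $\langle\bar\theta,\nu\rangle-\langle\theta,\bar\nu\rangle$. The right sides telescope to an average of at most $34\eta$. Maximizing over $x$ proves the inequality. Each linear minimization adds one support point per slot. ∎

### B.3 Proof of Theorem 2

In round $j$, apply Lemma 9 to the current weights $(\pi^j,\omega^j)$. This gives a network $p^j$ and measures $Q^j$. Put $H^j=H(p^j)$ and $E^j=E(\omega^j,Q^j)$, and estimate both vectors by Theorem 1. The error is at most $2\eta$ for $H_b^j$ and at most $\eta\sum_b\omega_b^j|S_{ab}|$ for $E_a^j$. By (6), inner products with any feasible weights are accurate to $2\eta$.

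Update $\omega$ by projected gradient ascent on the estimate of $H^j$, and $\pi$ by projected gradient descent on the estimate of $E^j$. Both projections reduce to sorting. For any sequence of gradients of norm at most $G$ on a convex set of diameter $D$, this method has regret $O(DG\sqrt\tau)$ after $\tau$ rounds (Zinkevich 2003). So both average regrets are at most $\eta$ after polynomially many rounds.

Return the average $\bar p$ of the networks $p^j$, which is a CBC. Let $p^*$ be any restricted network, with weights $\pi^*$. Using the convexity of $H_b$, the regret of $\omega$, Lemma 9, and the regret of $\pi$, in this order, we get

$$\begin{aligned}
\mathcal L_M(\bar p)&\le\max_{\omega\in\Omega}\operatorname{avg}_j\langle\omega,H^j\rangle\\
&\le\operatorname{avg}_j\langle\omega^j,H^j\rangle+O(\eta)\\
&\le\operatorname{avg}_j\big(\gamma\|\omega^j\|_1+\langle\pi^j,E^j\rangle\big)+O(\eta)\\
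&\le\operatorname{avg}_j\big(\gamma\|\omega^j\|_1+\langle\pi^*,E^j\rangle\big)+O(\eta).
\end{aligned}$$

Each term of the last average is at most the payoff of $p^*$ against $(\omega^j,Q^j)$. This payoff is at most $\mathcal L_M(p^*)$. Removing the restriction on $p^*$ costs another $4L\eta$. ∎

### B.4 Proof of Theorem 3

For a single temperature and a positive definite kernel, the next lemma is a standard coreset bound (Lopez-Paz et al. 2015). Lemma 5 extends it to individual temperatures.

**Lemma 10.** *Let $p\in\mathcal F$. For each class, draw $m$ signed components independently from its reasoning probabilities, and give each weight $1/m$. With probability at least $0.99$, all output probabilities change by $O\big(\sqrt{\log(Cm\log R)/m}\big)$ uniformly on $\{\|z\|\le R\}$.*

*Proof.* Fix a class, and let $d_1,\dots,d_m$ be the sampled detection functions. By symmetrization, the expected error is at most

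$$\frac2{\sqrt m}+2\,\mathbb E\sup_{\|z\|\le R}\Big|\frac1m\sum_k\xi_kd_k(z)\Big|,$$

with independent uniform signs $\xi_k$. Condition on the sample, and apply Lemma 5 to the ball with $\eta=1/(4m)$. By (3), the supremum is at most $L/m$ plus a maximum over $\operatorname{poly}(m)\log R$ pieces of

$$\sup_{\|v\|=1}\Big|\frac1m\sum_k\xi_k\zeta_k(\langle u_k,v\rangle)\Big|.$$

For single points, the $\zeta_k$ are constants. The pieces do not depend on the signs.

The functions $\zeta_k$ take values in $[0,1]$ and are $O(1)$-Lipschitz. By the contraction inequality, each displayed supremum has mean $O(m^{-1/2})$. It changes by at most $2/m$ when one sign flips. McDiarmid's inequality thus bounds the expected maximum by $O\big(\sqrt{\log(2m\log R)/m}\big)$. A second application, now to the sample, and a union bound over the classes complete the proof. ∎

Take $m=O(\eta^{-2}\log(C\eta^{-1}\log R))$, so that the error in Lemma 10 is at most $\eta$. Restrict a subsampled network as in B.1, and round its components to a grid of mesh $\eta/(R\sqrt n)$. This shows that $\mathcal F$ has a uniform $O(\eta)$-net $\mathcal N$ with

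$$\log|\mathcal N|=O\big(Cmn\log(nR/\eta)\big).$$

The worst-case gap and the loss are 2-Lipschitz in the uniform norm.

For (a), take $N=O(\eta^{-2}\log|\mathcal N|)$. By Hoeffding's inequality and a union bound, empirical and expected losses agree to $O(\eta)$ on all of $\mathcal F$, with probability at least $0.99$. Apply Theorem 2 with $M=N$ and accuracy $\eta$, and then Lemma 10.

For (b), let $\eta$ be a small multiple of $\gamma$, and take $N=O(\beta^{-1}\log|\mathcal N|)$. Theorem 2 with $M=1$, followed by Lemma 10, gives a network with gap at least $3\gamma/4$ on all samples. A nearest member of $\mathcal N$ has gap at least $5\gamma/8$ on all samples.

With probability at least $1-|\mathcal N|e^{-\beta N}$, every such member has this gap on a $1-\beta$ fraction of the distribution. There, the returned network has gap at least $\gamma/2$. Theorem 1 certifies this. ∎

## C Derivation of the Lower Bounds

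We now prove Theorem 4. Under Gap-ETH, the linear-size reductions of Papadimitriou and Yannakakis (1991) give constants $\Delta\ge1$ and $\delta\in(0,1)$ for which the following problem has no $2^{o(m)}$ algorithm. The input is a graph with $m$ vertices, edge set $\mathcal E$, and maximum degree at most $\Delta$, together with an integer $k=\Theta(m)$. The task is to decide whether its independence number satisfies $\alpha\ge k$ or $\alpha\le(1-\delta)k$.

For certification, it suffices to construct an RBF sum $f$ of mass 1 whose minimum lies on opposite sides of a known threshold in the two cases. Indeed, assigning positive coefficients to positive reasoning and negative ones to negative reasoning gives $p_1=f+\text{const}$. One remote component makes $p_2$ arbitrarily close on $B$ to any chosen constant in $[0,1]$.

For Gaussians, we use the identity

$$e^{-\|z\|^2}e^{2\langle w,z\rangle}=e^{\|w\|^2}e^{-\|z-w\|^2}.\tag{8}$$

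Fix a constant $\eta>0$. By (8), $e^{-\|z\|^2}$ times a monomial of bounded degree in the variables $\sinh(\eta z_i)$ is an RBF sum with temperature 1, $O(1)$ terms, and mass $O(1)$.

**Proof of (a).** Let

$$g(a,b)=|a+b|^3+|a-b|^3-2|a|^3-2|b|^3.$$

For $|a|\ge|b|$, this equals $6|a|b^2-2|b|^3\ge4|a|b^2$. We claim that

$$P(z)=\sum_i|z_i|^3+\Delta\sum_{ij\in\mathcal E}g(z_i,z_j)$$

has minimum $\alpha^{-1/2}$ on the unit sphere. The normalized indicator of a maximum independent set attains this value.

For the lower bound, repeatedly select the remaining vertex $i$ with the largest $|z_i|$, and remove it together with its remaining neighbors. The selected vertices are independent, so there are at most $\alpha$ groups. The squared norm $q$ of $z$ on the group of $i$ is at most $(\Delta+1)z_i^2$. The group therefore contributes at least

$$|z_i|^3+4\Delta|z_i|(q-z_i^2)\ge|z_i|^3+\tfrac32\sqrt q\,(q-z_i^2)\ge q^{3/2}.$$

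The values $q$ sum to 1, so convexity proves the claim.

For unit vectors $u$ and $z$, the triweight component with center $u$ and temperature $\sqrt2$ equals $\langle u,z\rangle_+^3$. Hence $P=Af$ on the sphere, where $f$ is an RBF sum of mass 1 and $A=O(m)$. The function $f$ is 2-Lipschitz.

Add the component $6(1-\|z\|^2/2)_+^3$. Inside the unit ball, it exceeds its boundary value by at least $2(1-\|z\|)$. So the sum attains its minimum over the ball on the sphere, and this minimum is $3/4+\alpha^{-1/2}/A$. The total mass is 7, and the two cases differ by $\Omega(m^{-3/2})$. ∎

**Proof of (b).** On $B=[-m^{-1/2},m^{-1/2}]^m$, the variables

$$v_i=\tfrac12\big(1+\sinh z_i/\sinh(m^{-1/2})\big)$$

range over $[0,1]$. The multilinear function $H(v)=\sum_iv_i-\sum_{ij\in\mathcal E}v_iv_j$ has maximum $\alpha$. By (8),

$$e^{-\|z\|^2}\big((1-\delta/2)k-H(v)\big)$$

is an RBF sum of mass $O(m^2)$. Its minimum on $B$ is at most $-\delta k/(2e)$ in the first case and at least $\delta k/(2e)$ in the second. After normalization, the difference is $\Omega(1/m)$. ∎

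**Proof of (c).** Put $s_i=\sinh(\eta z_i)/\eta$ and $r=\|z\|^2$. Define

$$P(s)=\sum_is_i^4+2\sum_{ij\in\mathcal E}s_i^2s_j^2,\qquad G(z)=e^{-r}\big(\|s\|^2-P(s)/10\big).$$

The theorem of Motzkin and Straus (1965) gives $P(s)\ge\|s\|^4/\alpha$. For $x\ge0$, we have $x\le\sinh x\le xe^{x^2/6}$ and $\operatorname{arsinh}x\ge x-x^3/6$. These imply

$$z_i^2\le s_i^2\le z_i^2e^{\eta^2z_i^2/3},\qquad s_i^2\le z_i^2+\eta^2s_i^4/3.\tag{9}$$

Let $\kappa=1/10-\eta^2/3$. Fix $\eta\le1/2$ so small that $\kappa/(1-\delta)>e^{\eta^2}/10$. For every $z$, (9) yields

$$G(z)\le e^{-r}(r-\kappa P(s))\le re^{-r}\Big(1-\frac{\kappa r}\alpha\Big)\le re^{-(1+\kappa/\alpha)r}\le\frac1{e(1+\kappa/\alpha)}.$$

At the normalized indicator of a maximum independent set, (9) gives

$$G(z)\ge\frac1e\Big(1-\frac{e^{\eta^2}}{10\alpha}\Big)>0.3.$$

Thus the maxima in the two cases differ by $\Omega(1/m)$, both on the unit ball and on $\mathbb R^m$. By (8), $G=Af$, where $f$ has mass 1 and $O(m)$ terms, and $A=O(m)$. The minima of $-f$ differ by $\Omega(m^{-2})$. ∎

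**Proof of (d).** Keep the function $f(z)=\sum_la_le^{-\|z-w_l\|^2}$ from (c). Since $P(s)\le\|s\|^4$, (9) gives $-G(z)\le r^2e^{-r/2}/10<0.22$. Hence $\sup|f|=\max f$.

Form a dataset with $\lfloor m^4|a_l|\rfloor$ copies of $w_l$, labeled by $\operatorname{sign}(a_l)$. Add the points $(10j,0,\dots,0)$, $j=1,2,\dots$, with the minority label until the classes are balanced. Then $N\le2m^4$ and $R=\operatorname{poly}(m)$. The Gaussians at the added points sum to at most 2 everywhere. Uniformly in $w$,

$$\hat f(w):=\sum_iy_ie^{-\|x_i-w\|^2}=m^4f(w)+O(m).$$

Take $I=\{1\}$, $\gamma=1$, $M=N$, and $B_i=\{x_i\}$. The loss is then

$$1-\frac1N\sum_iy_i\big(p_+(x_i)-p_-(x_i)\big).$$

Because the labels are balanced, a component $w$ contributes $\hat f(w)$ to $\sum_iy_ip_c(x_i)$ per unit of positive reasoning, and $-\hat f(w)$ per unit of negative reasoning. The optimal loss is therefore $1-2\sup|\hat f|/N$. It differs by $\Omega(m^{-2})$ between the two cases. For $\epsilon$ a small multiple of $m^{-2}$, evaluating the loss of an $\epsilon$-optimal network decides the instance. ∎
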